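# High Dimensional $r$-nets without Probabilistic Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

An $r$-net summarizes a data set by well separated representatives that leave no point far away. Avarikioti, Ryser, Wang and Wattenhofer showed how to compute a $(1+\epsilon)$-approximate $r$-net of $n$ points in $d$-dimensional $\ell_1$ or $\ell_2$ space in time $\tilde O(dn+n^{2-\alpha})$, with $\alpha=\Omega(\epsilon^{1/3}/\log(1/\epsilon))$. Their proof rests on probabilistic polynomial threshold functions. We give a short proof that does without them. We run ordinary locality sensitive hashing and speed up the scan of each bucket with one fixed Chebyshev polynomial. Apart from textbook facts, the only result we import is fast rectangular matrix multiplication. The proof gives the slightly better exponent $\alpha=\Omega(\epsilon^{1/3}/\log^{2/3}(1/\epsilon))$.

## 1 Introduction

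One way to cluster a data set is to name some of its points as centers and attach every other point to a center nearby. An *$r$-net* is a choice of centers that are at least $r$ apart (packing) and leave no point farther than $r$ from a center (covering). An *approximate $r$-net* keeps the first requirement and relaxes the second to $(1+\epsilon)r$.

A greedy pass over $n$ points in $d$ dimensions finds an exact net in time $O(dn^2)$. Grids avoid the quadratic cost, but at a price exponential in $d$. We are interested in algorithms that are linear in $d$ and subquadratic in $n$, and in how the saving in the exponent depends on $\epsilon$.

### 1.1 Related Work

Nets drive the Net & Prune framework of Har-Peled and Raichel [HR15]. In high dimension, Eppstein, Har-Peled and Sidiropoulos [EHS15] built approximate nets by locality sensitive hashing (LSH) [IM98], saving $\Theta(\epsilon)$ in the exponent. Avarikioti, Emiris, Kavouras and Psarros [AEKP17] raised the saving to $\Theta(\sqrt\epsilon)$. They followed Valiant [Val15], who amplifies gaps with Chebyshev polynomials and tests whole groups of points by matrix multiplication.

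Avarikioti, Ryser, Wang and Wattenhofer [ARWW19] reached a saving of $\Omega(\epsilon^{1/3}/\log(1/\epsilon))$. They sparsify the input and then apply the probabilistic polynomial threshold function of Alman, Chan and Williams [ACW16], which is a product of two factors. The first makes a coarse comparison of distances, by evaluating the recursive probabilistic polynomial of [AW15] on a random sample of coordinates. The second is a Chebyshev polynomial that makes the fine comparison in the narrow range that remains.

Alman, Chan and Williams [ACW20] later simplified their method and obtained the saving $\Omega(\epsilon^{1/3}/\log^{2/3}(1/\epsilon))$ for offline nearest neighbors. The exponent we obtain is therefore theirs. As we recall their construction, it still uses a probabilistic polynomial, with a simpler random factor. We have not checked this description against their full text.

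### 1.2 Our Contribution

We reprove the main result of [ARWW19] (their Theorems 5 and 6) for both norms and all $0<\epsilon\le 1/2$. Their Hamming version (Theorem 4) follows. As in that paper, $\tilde O$ hides a fixed polynomial in $\log n$ and $1/\epsilon$.

Our observation is that the coarse comparison need not be expressed as a polynomial, because hash buckets already perform it. Hash the points with keys of length $k=\Theta(\log n)$, using just enough tables to catch every near pair. A pair whose distance exceeds the threshold by $\delta$ then collides $e^{\delta k}$ times less often than a pair at the threshold. Such pairs are rare enough to be paid for by brute force. So a polynomial only has to dismiss the pairs in a thin shell of width $O(\delta)$, and there a Chebyshev polynomial of degree $q$ gains a factor of about $e^{q\sqrt{\epsilon/\delta}}$. Balancing $\delta k$ against $q\sqrt{\epsilon/\delta}$ gives the cube root.

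The proof is simpler than the earlier one in three ways.

* **The polynomial is deterministic.** It never overlooks a near pair, and a false alarm only costs time. There is no distribution of polynomials to construct, no union bound over groups and no majority vote. The running time follows from the expected number of collisions of a single pair.
* **There is no sparsification.** A point leaves as soon as it is found to be covered, so dense inputs need no separate treatment.
* **One embedding serves both norms.**

The division into a coarse test and a fine Chebyshev test is due to [ACW16], and the group test goes back to [Val15]. The hash functions are those of [IM98] and [DIIM04]. Running a greedy algorithm block by block is a standard device; see for example [BFS12]. Hashing has also been combined with matrix multiplication for the light bulb problem [AZ23]. Our contribution is the bucket scan and its charging argument (Lemmas 3 and 4).

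## 2 Approximate $r$-nets

We first build nets in a Hamming cube of small dimension, and then map $\ell_1$ and $\ell_2$ inputs into that cube. We count arithmetic operations on reals, including floors and draws from standard distributions. We write $\log$ for the binary logarithm.

**Definition 1.** A *$(1+\epsilon)$-approximate $r$-net* of $X\subset\mathbb R^d$ is a set $C\subseteq X$ such that

1. (packing) distinct points of $C$ are at distance at least $r$;
2. (covering) each point of $X$ is at distance at most $(1+\epsilon)r$ from some point of $C$.

### 2.1 Approximate $r$-nets in Hamming Space

Fix a radius $0\le t\le 1/2$ and a gap $0<\eta\le 1/200$. The input is a list $X$ of $n\ge2$ points in $\{-1,1\}^D$, repetitions allowed, where $D=\lceil 2\eta^{-2}\ln n\rceil$. Let $h(x,y)$ be the fraction of coordinates in which $x$ and $y$ differ. We call $x$ and $y$ *near* if $h(x,y)\le t$, and we say that $x$ *covers* $y$ if $h(x,y)\le t+\eta$.

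We want centers that cover $X$ and contain no near pair. The target time is $\tilde O(n^{2-\alpha})$, where
$$\lambda=\log(1/\eta),\qquad \alpha=\frac{\eta^{1/3}}{300\,\lambda^{2/3}}.$$

#### Parameters

The key length and the Chebyshev degree are
$$k=\Big\lfloor \frac{\log n}{20}\Big\rfloor,\qquad q=\Big\lfloor \frac{k}{8\lambda}\Big\rfloor .$$
If $q=0$, then $\log n=O(\lambda)$ and so $n^\alpha=O(1)$. Comparing all pairs then meets the target. We therefore assume $q\ge1$, which gives $k\ge(\log n)/40$ and $q/k\ge 1/(16\lambda)\ge\eta$.

The half-width of the shell and the group size are
$$\delta=(\eta q^2/k^2)^{1/3},\qquad s=\lfloor\cosh(\delta k)\rfloor .$$
Substituting the bounds above, we get
$$\eta\le\delta\le1,\qquad q\sqrt{\eta/\delta}=\delta k,\qquad n^\alpha/4\le s\le e^{\delta k}\le n^{0.1}.\tag{1}$$
The *shell* is the interval $[t+\eta,\ t+\eta+2\delta]$. A pair is *remote* if its distance exceeds $t+\eta+2\delta$.

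#### Scanning a Bucket

We use the following general fact about matrix multiplication.

**Lemma 1** ([Cop82])**.** *Over any field, an $N\times\lfloor N^{0.1}\rfloor$ matrix and an $\lfloor N^{0.1}\rfloor\times N$ matrix can be multiplied with $N^2\,\mathrm{polylog}\,N$ arithmetic operations.*

Let $T_q$ be the Chebyshev polynomial of degree $q$, so that $T_q(\cos\theta)=\cos q\theta$ and $T_q(\cosh\theta)=\cosh q\theta$. Define
$$P(u)=T_q\Big(1+\frac{t+\eta-u}{\delta}\Big)^2 .$$
For $I\subseteq\{1,\dots,D\}$, write $x_I=\prod_{i\in I}x_i$.

**Lemma 2.** *We have $P\ge0$ everywhere, $P\le1$ on the shell, and $P(u)>s$ for $u\le t$. Moreover, for all $x,y\in\{-1,1\}^D$,*
$$P(h(x,y))=\sum_{|I|\le 2q}c_I\,x_I\,y_I .$$
*This sum has $R\le n^{0.05}$ terms, and its coefficients can be computed in time $\tilde O(R)$.*

*Proof.* $P$ is a square, and on the shell the argument of $T_q$ lies in $[-1,1]$. For $u\le t$ the argument is at least $1+\eta/\delta\ge\cosh\sqrt{\eta/\delta}$, because $\cosh\theta\le1+\theta^2$ on $[0,1]$. Hence $P(u)\ge\cosh^2(\delta k)>s$ by (1).

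With $z_i=x_iy_i$ we have $h(x,y)=\frac12-\frac1{2D}\sum_i z_i$. Expanding $P$ by Horner's rule and reducing by $z_i^2=1$ gives the stated sum in $O(qDR)$ operations. Since $D\le80k\eta^{-2}$, we have $eD/(2q)\le640e\lambda\eta^{-2}\le\eta^{-4}$. Therefore
$$R=\sum_{i\le2q}\binom Di\le\Big(\frac{eD}{2q}\Big)^{2q}\le\eta^{-8q}\le2^k\le n^{0.05}.\qquad\square$$

**Lemma 3.** *Let $A,B\subseteq X$, and let $F$ be the number of remote pairs in $A\times B$. There is a deterministic procedure $\mathtt{Scan}(A,B)$ that deletes from $B$ every point near a point of $A$, and deletes only points covered by a point of $A$. It takes time*
$$\tilde O\big(|A||B|/s+sF+n^{1.5}\big).$$

*Proof.* Split $A$ into $\lceil|A|/s\rceil$ groups of at most $s$ points. For each group $S$ and each $y\in B$, compute
$$W(S,y)=\sum_{x\in S}P(h(x,y))=\sum_{|I|\le2q}\Big(c_I\sum_{x\in S}x_I\Big)\,y_I .$$
These numbers form the product of a $\lceil|A|/s\rceil\times R$ matrix and an $R\times|B|$ matrix, both of which can be written down in time $\tilde O(nR)$. Cut the product into $N\times N$ tiles with $N=\lceil\sqrt n\rceil$, padding with zeros. As $R\le N^{0.1}$, Lemma 1 computes all tiles in time
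$$\tilde O\big((|A|/s+N)(|B|+N)\big)=\tilde O\big(|A||B|/s+n^{1.5}\big).$$

Next, for each $y$, inspect the groups with $W(S,y)>s$ one at a time, by computing the distance from $y$ to each member. As soon as a member covers $y$, delete $y$ and go on to the next point.

By Lemma 2, a group with a point near $y$ has $W(S,y)>s$, so the procedure is correct. Now suppose an inspection does not delete $y$. Then every distance from $y$ to $S$ exceeds $t+\eta$. These distances cannot all lie in the shell, since that would give $W(S,y)\le s$. So $S$ contains a point remote from $y$. There are thus at most $F+|B|$ inspections. Each costs $O(sD)$, and $s|B|\le n^{1.1}$. $\square$

#### Hashing

We now supply the buckets by sampling coordinates.

**Lemma 4.** *For $C,Q\subseteq X$ there is a randomized procedure $\mathtt{Filter}(C,Q)$ that deletes from $Q$ only points covered by a point of $C$. Each point of $Q$ that is near a point of $C$ survives with probability at most $n^{-4}$. The expected time is $\tilde O(|C||Q|/s+n^{1.6})$.*

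*Proof.* Perform $L=\lceil4(1-t)^{-k}\ln n\rceil$ independent rounds. In each round, draw $k$ coordinates uniformly with replacement. Sort $C$ and the surviving points of $Q$ into $2^k$ buckets by their values on these coordinates. In each bucket, call $\mathtt{Scan}(A,B)$ on its points $A$ from $C$ and $B$ from $Q$.

A pair at distance $u$ receives the same key with probability $(1-u)^k$. So a near pair is separated in all rounds with probability at most $e^{-L(1-t)^k}\le n^{-4}$. Together with Lemma 3, this proves the claims about deletion.

Since $t\le1/2$, there are $L2^k=\tilde O(4^k)=\tilde O(n^{0.1})$ calls. Their $n^{1.5}$ terms add up to $\tilde O(n^{1.6})$. We charge the rest of the cost to the pairs $(x,y)\in C\times Q$. By Lemma 3, each call that contains a pair costs it $\tilde O(s)$ if the pair is remote, and $\tilde O(1/s)$ otherwise.

A near pair occurs in at most one call, because that call deletes $y$. For a pair at distance $u>t$, the expected number of calls is at most
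$$L(1-u)^k\le L(1-t)^k\,e^{-k(u-t)}=O(\log n)\,e^{-k(u-t)} .$$
This is always $O(\log n)$. For a remote pair it is $O(\log n)\,e^{-2\delta k}=O(\log n)/s^2$, by (1). Every pair therefore pays $\tilde O(1/s)$ in expectation. $\square$

#### Building a Net

**Theorem 1.** *In time $\tilde O(n^{2-\alpha})$ and with probability $1-O(n^{-2})$, we can find $C\subseteq X$ that covers every point of $X$ and contains no near pair.*

*Proof.* Split $X$ into $O(n^{0.2})$ blocks of at most $\lceil n^{0.8}\rceil$ points, and start with $C=\emptyset$. For each block $Q$ in turn:

1. Run $\mathtt{Filter}(C,Q)$ with fresh randomness.
2. Go through the survivors. Add each to $C$ unless it is covered by a center already chosen from this block.

A point is discarded only when a center covers it, and centers are never removed. So $C$ covers $X$. Two centers from the same block are not near, by step 2. Two centers from different blocks can be near only if the later one wrongly survived step 1. By Lemma 4, the probability that this happens to any point is at most $n^{-3}$.

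Over all blocks, step 1 takes expected time $\tilde O(n^2/s+n^{1.8})$, and step 2 takes time $\tilde O(n^{1.8})$ by direct comparison. By (1), the total is $\tilde O(n^{2-\alpha})$.

For a worst-case time bound, abandon any run that exceeds twice this bound, and make up to $\lceil3\log n\rceil$ attempts. By Markov's inequality, all attempts are abandoned with probability at most $n^{-3}$. Some attempt errs with probability $O(n^{-3}\log n)$. $\square$

*Remark.* The matrix products do not need long numbers. We may assume $s\ge2$, as otherwise comparing all pairs is fast enough. Then $P\ge s^2\ge2s$ on near pairs, so $\mathtt{Scan}$ can use the threshold $3s/2$ and round each $c_I$ to a multiple of $1/n$. The $c_I$ are Fourier coefficients, so $|c_I|\le\max_{[0,1]}P\le(4/\eta)^{2q}\le n$. After scaling, all matrix entries are integers of $O(\log n)$ bits.

### 2.2 Approximate $r$-nets in $\ell_1$ and $\ell_2$ Space

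We reach the cube through the hash functions of [DIIM04], keeping one random bit from each.

**Theorem 2.** *Let $X\subset\mathbb R^d$ consist of $n$ points, let $r>0$ and $0<\epsilon\le1/2$, and let $\|\cdot\|$ be the $\ell_1$ or $\ell_2$ norm. With probability $1-O(n^{-2})$, a $(1+\epsilon)$-approximate $r$-net of $X$ can be computed in time*
$$\tilde O(dn+n^{2-\alpha}),\qquad\text{where }\ \alpha=\Omega\big(\epsilon^{1/3}/\log^{2/3}(1/\epsilon)\big).$$

*Proof.* Scale so that $r=1$, and put $\eta=\epsilon/100$. Let $Z$ be a standard Cauchy variable for $\ell_1$, and a standard Gaussian for $\ell_2$. If $g$ is a vector of $d$ independent copies of $Z$, then $\langle g,v\rangle$ is distributed as $\|v\|Z$.

Draw such a $g$ and a uniform shift $b\in[0,1)$, and place each point $x$ in the cell $\lfloor\langle g,x\rangle+b\rfloor$. Give each occupied cell an independent uniform sign, which its points inherit. Given $g$, the points $x$ and $y$ fall into different cells with probability $\min\{|\langle g,x-y\rangle|,1\}$. So points at distance $\rho$ receive different signs with probability
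$$f(\rho)=\tfrac12\,\mathbb E\min\{\rho|Z|,1\}.$$
The function $f$ is nondecreasing and at most $1/2$. For both choices of $Z$, the density is at least $1/4$ on $[-\frac12,\frac12]$. Hence
$$f(1+\epsilon)-f(1)\ \ge\ \frac\epsilon2\int_{-1/2}^{1/2}\frac{|z|}{4}\,dz\ =\ \frac\epsilon{32}\ \ge\ 3\eta .$$

Repeat the experiment independently $D=\lceil2\eta^{-2}\ln n\rceil$ times. This maps each $x$ to a point $\hat x\in\{-1,1\}^D$, in total time $\tilde O(dn)$. By Hoeffding's inequality, a given pair violates
$$\big|h(\hat x,\hat y)-f(\|x-y\|)\big|<\eta$$
with probability at most $2e^{-2\eta^2D}\le2n^{-4}$. So with probability at least $1-n^{-2}$, no pair violates it. Put $t=f(1)+\eta$, and note that $t\le f(1+\epsilon)\le1/2$. Then
$$\|x-y\|\le1\ \Longrightarrow\ h(\hat x,\hat y)\le t,\qquad\quad \|x-y\|\ge1+\epsilon\ \Longrightarrow\ h(\hat x,\hat y)>t+\eta .$$

Apply Theorem 1 to the images, and return the original points that correspond to the chosen centers. The first implication gives packing and the second gives covering. Since $\eta=\epsilon/100$, the exponent is as claimed. $\square$

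Theorem 2 also contains the additive Hamming result [ARWW19, Theorem 4]. For $X\subseteq\{0,1\}^d$ and $r\ge d$, any single point is a net. For $r<d$, the $\ell_1$ net has covering radius $(1+\epsilon)r\le r+\epsilon d$. The exponent in that theorem has denominator $\log(d/(\epsilon\log n))$, which is at least $\log(1/\epsilon)$ because $d\ge\log n$.

## 3 Applications

The high dimensional Net & Prune framework [AEKP17, ARWW19] calls two geometric subroutines. One builds a net, as in Theorem 2. The other, $\mathtt{DelFar}$, removes isolated points, and it follows from the same filter.

**Theorem 3.** *With the assumptions, time bound and success probability of Theorem 2, we can compute a set $Y\subseteq X$ such that*

1. *every point with another point within distance $r$ belongs to $Y$;*
2. *every point of $Y$ has another point of $X$ within distance $(1+\epsilon)r$.*

*Proof.* Embed $X$ as in Theorem 2 and split it into blocks as in Theorem 1. For each block $Q$, run $\mathtt{Filter}(X\setminus Q,Q')$ on a copy $Q'$ of $Q$, and put the deleted points into $Y$. Then compare all pairs inside $Q$, and add to $Y$ each point covered by another point of $Q$.

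Every point of $Y$ is covered by another point. Except with probability $n^{-3}$, every point near another point is in $Y$. The two implications in the proof of Theorem 2 turn these statements into the two claims. The running time and the restarts are as in Theorem 1. $\square$

We refer to [ARWW19] for the clustering algorithms built on these two subroutines.

## 4 Conclusion & Future Work

The cube root in the running time of approximate nets comes from balancing two elementary effects. Hashing makes pairs beyond a thin shell rare, and a Chebyshev polynomial dismisses the pairs inside the shell in bulk.

We leave two questions open. First, the factor $\log^{2/3}(1/\epsilon)$ enters only through the number of monomials in Lemma 2. Can it be removed? Second, $\mathtt{Filter}$ never uses the fact that the centers are well separated. Can this extra structure make nets cheaper than general offline nearest neighbor search?

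## References

[ACW16] J. Alman, T. M. Chan and R. Williams. Polynomial representations of threshold functions and algorithmic applications. *FOCS*, 2016. arXiv:1608.04355.

[ACW20] J. Alman, T. M. Chan and R. Williams. Faster deterministic and Las Vegas algorithms for offline approximate nearest neighbors in high dimensions. *SODA*, 2020.

[AEKP17] G. Avarikioti, I. Z. Emiris, L. Kavouras and I. Psarros. High-dimensional approximate $r$-nets. *SODA*, 2017. arXiv:1607.04755.

[ARWW19] G. Avarikioti, A. Ryser, Y. Wang and R. Wattenhofer. High dimensional clustering with $r$-nets. *AAAI*, 2019. arXiv:1811.02288.

[AW15] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015. arXiv:1507.05106.

[AZ23] J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. *FOCS*, 2023.

[BFS12] G. E. Blelloch, J. T. Fineman and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.

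[Cop82] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing* 11(3), 1982.

[DIIM04] M. Datar, N. Immorlica, P. Indyk and V. S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.

[EHS15] D. Eppstein, S. Har-Peled and A. Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555, 2015.

[HR15] S. Har-Peled and B. Raichel. Net and prune: a linear time algorithm for Euclidean distance problems. *Journal of the ACM* 62(6), 2015.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62(2), 2015.
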